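\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\U}{{\mathbf U}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[The $k$-NN rule with a learned metric]{Universal consistency of the $k$-NN rule with a learned metric, Nagata dimension, and VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the families $\D$ from which the metric of the $k$ nearest neighbour classifier may be learned, by an arbitrary algorithm and from the very sample used for voting, without loss of universal consistency. For a family of continuous metrics on a complete separable metric space which agree, uniformly, on what is near and what is far, the following are equivalent:
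\begin{enumerate}
\item every data-dependent choice of a metric from $\D$ gives a strongly universally consistent classifier whenever $k/\log n\to\infty$ and $k/n\to0$,
\item for at least one sequence $k=o(n)$, every such choice gives a universally consistent classifier,
\item every non-empty closed set has finitely many non-empty relatively open subsets whose joint Nagata dimension and joint VC dimension are finite.
\end{enumerate}
The logarithm cannot be improved. The Nagata half of (3) is necessary and sufficient when the metric is learned from an independent sample, and it is equivalent to a uniform Lebesgue--Besicovitch property. We also find the criterion for metrics that depend on the query point. For a family consisting of one metric we recover a recent theorem of Pestov. In the Euclidean space, every locally adaptive Mahalanobis rule with a bounded condition number is universally consistent, whereas learning a general norm, however close to the Euclidean one, can destroy consistency.
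\end{abstract}

\maketitle

\section{Introduction}

The $k$ nearest neighbour classifier labels a point by a majority vote among the $k$ sample points closest to it. Stone \cite{stone} proved that in the Euclidean space it is universally consistent: under every distribution of the labelled data, its error tends to the Bayes error when $k\to\infty$ and $k/n\to0$. For other metrics this may fail, and it is now known exactly when. By a theorem of Pestov \cite{P}, which completes the work of Preiss \cite{preiss83}, Assouad and Quentin de Gromard \cite{AQ}, and C\'erou and Guyader \cite{CG}, three properties of a complete separable metric space are equivalent: the universal consistency of the $k$-NN classifier, the strong Lebesgue--Besicovitch differentiation property for all locally finite measures, and sigma-finite dimensionality in the sense of Nagata.

In applications the metric is often not given in advance. It is fitted to the labelled sample, either once for the whole domain \cite{WS} or anew at every query point \cite{HT}, and the same sample is then used for the vote. The consistency of such variable metric algorithms is the open question which motivates \cite{P}, the case of a fixed metric being proposed there as the first step. In this paper we determine the families of metrics within which \emph{every} such algorithm is universally consistent.

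Let $(\Omega,d)$ be a complete separable metric space, and let $\D$ be a non-empty family of continuous metrics on $\Omega$. A learner who may declare remote points to be neighbours can fail for trivial reasons, for instance by all but ignoring the only relevant coordinate. We therefore ask that $\D$ be \emph{localizing}: for every $s>0$ there is $s'>0$ such that, for all $\rho\in\D$,
\begin{equation}\label{eq:loc}
d(x,y)<s'\mbox{ and }d(x,z)\geq s\quad\Longrightarrow\quad\rho(x,y)<\rho(x,z).
\end{equation}
This holds, for example, if the metrics are bi-Lipschitz equivalent to $d$ with a common constant. A \emph{selection rule} is any measurable way to pick a member of $\D$ after seeing the labelled sample.

Two things can go wrong. A metric may turn a few points into neighbours of very many others, which is the obstruction measured by the Nagata dimension. Or the family may be rich enough to sort the nearby sample points by their labels, which is overfitting, measured by the Vapnik--Chervonenkis (VC) dimension of concentric balls. Either of them only does harm if one metric achieves it in many places at once. Accordingly, we introduce \emph{joint} versions of the two dimensions for a finite tuple of sets (Definition \ref{d:joint}). Call a non-empty relatively open subset of a set a \emph{portion} of it, and consider two conditions on $\D$.
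\begin{enumerate}
\item[(N)] Every non-empty closed subset of $\Omega$ has a finite tuple of portions of finite joint Nagata dimension.
\item[(V)] Every non-empty closed subset of $\Omega$ has a finite tuple of portions of finite joint VC dimension.
\end{enumerate}
Our main result says that there are no other obstructions.

\begin{thrm}\label{th:main}
For a localizing family $\D$ of continuous metrics on a complete separable metric space, the following are equivalent.
\begin{enumerate}
\item Whenever $k_n/\log n\to\infty$ and $k_n/n\to0$, the $k$-NN classifier is strongly universally consistent under every selection rule.
\item There is a sequence $(k_n)$ with $k_n/n\to0$ for which the $k$-NN classifier is universally consistent under every selection rule.
\item The family $\D$ satisfies {\rm (N)} and {\rm (V)}.
\end{enumerate}
\end{thrm}

The growth condition in (1) is exact: for every sequence with $\liminf k_n/\log n<\infty$ there is a family satisfying (3) for which even weak consistency fails (Theorem \ref{th:log}).

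Splitting the data removes precisely the condition (V). The remaining condition has a meaning in real analysis. Below, $\bar B_s(x)$ is the closed $d$-ball.

\begin{thrm}\label{th:split}
For a family $\D$ as in Theorem \ref{th:main}, the following are equivalent.
\begin{enumerate}
\item Whenever $k_n\to\infty$, $k_n/n\to0$, and the metrics $\rho_n\in\D$ are chosen independently of the sample and of the query, the $k$-NN classifier is universally consistent.
\item The strong Lebesgue--Besicovitch property holds uniformly over $\D$. That is, for every Borel probability measure $\mu$, every $f\in L^1(\mu)$ and $\ve>0$,
\[\lim_{s\downarrow0}\,\sup_{\rho\in\D}\,\mu\Big\{x\colon \int_B\abs{f-f(x)}\,d\mu>\ve\mu(B)\mbox{ for some }B\Big\}=0,\]
where $B$ runs over the open $\rho$-balls centred at $x$ and contained in $\bar B_s(x)$.
\item The family $\D$ satisfies {\rm (N)}.
\end{enumerate}
\end{thrm}

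If the metric may also change from one query to another, different places can be attacked independently of each other, and the criterion takes the familiar sigma-finite form.

\begin{thrm}\label{th:query}
For a family $\D$ as in Theorem \ref{th:main}, the following are equivalent.
\begin{enumerate}
\item Whenever $k_n\to\infty$ and $k_n/n\to0$, the $k$-NN classifier is universally consistent under every choice of the metric as a function of the labelled sample and of the query point.
\item The same holds for some sequence $(k_n)$ with $k_n/n\to0$.
\item The space $\Omega$ is a countable union of sets on each of which the balls of all the metrics in $\D$, taken together, have finite Nagata dimension and finite VC dimension {\rm (Definition \ref{d:sigma})}.
\end{enumerate}
\end{thrm}

For $\D=\{d\}$ concentric balls are nested, the VC conditions hold trivially, and we get back the three-way equivalence of \cite{P}, stated for probability measures. The results have consequences already in the Euclidean space. There, every rule that fits a Mahalanobis metric of bounded condition number at each query point is universally consistent (Corollary \ref{c:mahal}). On the other hand, a learner allowed to choose among all norms within a factor $1+\ve$ of the Euclidean one can be inconsistent, whatever the sequence $k_n=o(n)$ (Corollary \ref{c:norms}). Note that the theorems speak of all selection rules at once. When the criterion fails, a particular algorithm may still be consistent.

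The main difficulty is that (N) and (V) put no bound on the complexity of $\D$ on any given set. They only say that a metric cannot be complex on all members of a tuple simultaneously, and the member on which it is simple depends on the sample. We deal with this by means of a Sauer--Shelah type lemma for joint shattering (Lemma \ref{l:sauer}) and a weak compactness argument (Lemma \ref{l:compact}).

Section \ref{s:prelim} fixes the setting and reviews earlier work. The dimensions are studied in Section \ref{s:dim}. Theorem \ref{th:main} is proved in Sections \ref{s:cons} and \ref{s:incons}, and Theorems \ref{th:split} and \ref{th:query} in Section \ref{s:variants}. The last two sections treat the logarithmic threshold and the Euclidean space.

\section{Preliminaries}\label{s:prelim}

\subsection{General setting}
It is convenient to work with functions more general than metrics. A \emph{distance} on $\Omega$ is a Borel function $\rho\colon\Omega\times\Omega\to[0,\infty)$ vanishing on the diagonal. A \emph{$\rho$-ball centred at $x$} is a set of the form $\{y\colon\rho(x,y)<r\}$ or $\{y\colon\rho(x,y)\leq r\}$, where $r\geq0$. A non-empty ball contains its centre. We write $[n]=\{1,\ldots,n\}$.

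A learning problem is a pair $(\mu,\eta)$, where $\mu$ is the law of a random point $X\in\Omega$ and $\eta(x)=P[Y=1\mid X=x]$ is a Borel version of the regression function of its label $Y\in\{0,1\}$. The Bayes error is $\ell^\ast=\int\min\{\eta,1-\eta\}\,d\mu$. The sample $\sigma=(X_i,Y_i)_{i\leq n}$ is an initial segment of a sequence of independent copies of $(X,Y)$, and $\mu_n$ is the empirical measure of $X_1,\ldots,X_n$. For a Borel set $B$ and $b\in\{0,1\}$ put
\[N_b(B)=\sharp\{i\leq n\colon X_i\in B,\ Y_i=b\},\qquad m_b(B)=nP[X\in B,\ Y=b],\]
as well as $N=N_0+N_1$ and $m=m_0+m_1=n\mu$.

Let $\D$ be a non-empty family of distances. A \emph{selection rule} assigns to every labelled sample $\sigma$ a distance $\rho_\sigma\in\D$, so that $\rho_\sigma(x,y)$ is Borel in $(\sigma,x,y)$. The classifier takes a majority vote among the $k=k_n\in[n]$ sample points with the smallest values of $\rho_\sigma(x,X_i)$. Distance ties are broken uniformly at random after the distance has been selected, and voting ties arbitrarily. We denote by $\ell_n$ the probability of misclassification given $\sigma$. The classifier is \emph{consistent} if $\ell_n\to\ell^\ast$ in probability and \emph{strongly consistent} if the convergence is almost sure. It is \emph{universally} so if this holds for all $(\mu,\eta)$.

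Let $B^\circ_x$ and $B^\bullet_x$ be the open and the closed ball centred at $x$ whose radius is the $k$-th smallest of the numbers $\rho_\sigma(x,X_i)$. We call them the \emph{two $k$-NN balls} of $x$. Let $\eta_n(x)$ be the proportion of votes for $1$, averaged over the tie-breaking. For a suitable $t=t(x)\in(0,1]$,
\begin{equation}\label{eq:mix}
k=(1-t)N(B_x^\circ)+tN(B_x^\bullet),\qquad k\eta_n(x)=(1-t)N_1(B_x^\circ)+tN_1(B_x^\bullet).
\end{equation}
Given $\sigma$ and $x$, the actual proportion of votes has variance at most $1/(4k)$. So the usual bound for plug-in classifiers (\cite{DGL}, Theorem 2.2) gives
\begin{equation}\label{eq:plug}
0\leq\ell_n-\ell^\ast\leq2\int\abs{\eta_n-\eta}\,d\mu+k^{-1/2}.
\end{equation}
Finally, let $R_n(x)=\max\{d(x,X_i)\colon i\leq n,\ X_i\in B^\bullet_x\}$.

\begin{lmm}\label{l:shrink}
If $\D$ is localizing and $k_n/n\to0$, then for every $s>0$ we have $\mu\{R_n\geq s\}\to0$ almost surely, however the distances are chosen from $\D$.
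\end{lmm}

\begin{proof}
By \eqref{eq:loc}, $R_n(x)<s$ as soon as $k$ sample points are at a $d$-distance $<s'$ from $x$. Up to an arbitrarily small measure, $\Omega$ is covered by finitely many sets of positive measure and of diameter $<s'$. Almost surely each of them eventually contains $k_n$ sample points.
\end{proof}

\subsection{Metrics depending on the query}
Given a family $\D$ of continuous metrics, let $\D^\ast$ consist of all distances $\rho$ such that for every $x$ there is $\rho_x\in\D$ with $\rho(x,\cdot)=\rho_x(x,\cdot)$. The choices of the metric in Theorem \ref{th:query} are, by definition, the selection rules with values in $\D^\ast$. If $\D$ is localizing, so is $\D^\ast$.

Members of $\D$ prescribed at finitely many points can be \emph{glued} into a member of $\D^\ast$: use them on disjoint neighbourhoods of those points, and use one fixed metric elsewhere. It follows that $\D^\ast$, like $\D$ itself, has the following property.
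\begin{enumerate}
\item[(C)] For every member $\rho$ of the family and every finite $F\subseteq\Omega$, some member of the family agrees with $\rho$ on $F\times F$ and is continuous at every point of $F\times F$.
\end{enumerate}

\subsection{Earlier results}
For a fixed metric, besides the articles quoted in the Introduction, see \cite{CKP} for a direct proof of consistency in the sigma-finite dimensional case, \cite{KP} for strong consistency, and \cite{GPWW} for regression with unbounded responses.

For variable metrics, the results known to us are sufficient conditions in $\R^p$. Stone \cite{stone} already allowed the coordinates to be rescaled using the unlabelled data, and Chapter 26 of \cite{DGL} treats data splitting and data-dependent linear transformations. The closest work is that of Hatko \cite{hatko}, who proved universal consistency for random norms which satisfy a boundedness condition and are independent of the sample and of the query. We will see that this independence cannot be dropped. In spirit, condition (V) is akin to Talagrand's description of Glivenko--Cantelli classes \cite{talagrand}, where too the obstruction is a set on which shattering happens everywhere.

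\section{Joint dimensions}\label{s:dim}

\subsection{Definitions}
Let $\D$ be a family of distances on $\Omega$.

\begin{dfntn}
Points $x_1,\ldots,x_M$ form a \emph{$\rho$-star} with \emph{hub} $y\in\Omega$ if $\rho(x_i,y)<\rho(x_i,x_j)$ whenever $i\neq j$. The star is \emph{in} $U$ if all $x_i\in U$; the hub may lie anywhere.
\end{dfntn}

Equivalently, the $x_i$ are the centres of $\rho$-balls which have a common point and form a \emph{disconnected} family, meaning that none of them contains the centre of another.

\begin{dfntn}\label{d:joint}
Let $\U=(U_1,\ldots,U_q)$ be a tuple of non-empty subsets of $\Omega$.

The \emph{joint Nagata dimension} $\dim_{Nag}\U$ is the supremum of all $M$ such that one and the same $\rho\in\D$ has a star of $M+1$ points in each $U_a$.

The \emph{joint VC dimension} $\dim_{VC}\U$ is the supremum of all $M$ for which there are points $x_a\in U_a$ and $M$-element sets $Z_a\subseteq U_a$ that are \emph{jointly shattered}: for every choice of subsets $S_a\subseteq Z_a$, one and the same $\rho\in\D$ has balls $B_a$ centred at $x_a$ with $B_a\cap Z_a=S_a$, $a\in[q]$.
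\end{dfntn}

The last requirement says that $\rho(x_a,y)<\rho(x_a,z)$ for all $y\in S_a$ and $z\in Z_a\setminus S_a$. Neither dimension increases when the sets shrink or when more sets are added to the tuple. In particular, (N) and (V) together are equivalent to condition (3) of the abstract.

\begin{dfntn}\label{d:sigma}
Let $\D$ consist of continuous metrics. A set $U$ is \emph{finite dimensional for $\D$} if there is $M$ such that
\begin{enumerate}
\item[(a)] no point of $\Omega$ belongs to more than $M$ balls of a disconnected family with centres in $U$, where each ball may be taken with respect to its own metric from $\D$, and
\item[(b)] for each $x\in U$, the balls centred at $x$ of all the metrics in $\D$ shatter no subset of $U$ with more than $M$ points.
\end{enumerate}
The space $\Omega$ is \emph{sigma-finite dimensional for $\D$} if it is a countable union of such sets.
\end{dfntn}

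Thus (a) and (b) say that the two dimensions of the one-term tuple $(U)$ are finite for the family $\D^\ast$.

\begin{rmrk}
For $\D=\{d\}$, the number $\dim_{Nag}(U)$ is the Nagata dimension of $U$ in $\Omega$ on the scale $+\infty$, as in \cite{P}. Finite scales add nothing to the sigma-finite notion. Indeed, a set can be cut into countably many pieces of diameter $<s$, and a disconnected family of two or more closed balls centred in such a piece has radii $<s$. So for one metric Definition \ref{d:sigma} is that of Preiss \cite{preiss83}.
\end{rmrk}

\begin{prpstn}\label{p:sigma}
Let $\D$ be a family of continuous metrics. The space $\Omega$ is sigma-finite dimensional for $\D$ if and only if $\D^\ast$ satisfies {\rm (N)} and {\rm (V)}. The finite dimensional sets covering $\Omega$ can then be taken closed.
\end{prpstn}

\begin{proof}
Stars and shattered sets are described by finitely many strict inequalities between values of continuous metrics. Hence the closure of a finite dimensional set is finite dimensional. If countably many such closed sets cover $\Omega$, then by the Baire theorem every non-empty closed set has a portion inside one of them. This gives (N) and (V) with one-term tuples.

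For the converse we start as in \cite{P}. Suppose $\Omega$ is not sigma-finite dimensional. The union $O$ of all sigma-finite dimensional open sets is sigma-finite dimensional by the Lindel\"of property, so $K=\Omega\setminus O$ is non-empty. No portion $K\cap V$, with $V$ open, is finite dimensional, for otherwise $V\subseteq O$. If some portion of $K$ satisfies (a), replace $K$ with the closure of that portion. Now either all portions of $K$ violate (a) for every $M$, or all of them violate (b) for every $M$. In particular $K$ has no isolated points, so the members of any tuple of portions can be shrunk to become pairwise disjoint. Gluing the metrics which work in the separate members, we see that $\D^\ast$ violates (N) in the first case and (V) in the second.
\end{proof}

For $\D$ itself, one-term tuples are not enough.

\begin{xmpl}
Let $\Omega=\prod_{j\geq1}\{0,1,\ldots,j\}$, and let $d(x,y)=2^{-i}$, where $i$ is the length of the longest common prefix of $x$ and $y$. For a finite word $w$ define a metric $\rho_w$ as follows. It equals $\frac34d(x,y)$ if the longest common prefix is $w$ and one of $x,y$ continues with the letter $0$, and it equals $d(x,y)$ otherwise. Let $\D$ consist of all $\rho_w$. The balls with a given centre are nested, so (V) holds.

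A $\rho_w$-star has at most one point outside the cylinder $[w]$ and at most one point in each child of $[w]$. Only finitely many cylinders meet both of two given sets at a positive distance from each other, so such a pair has finite joint Nagata dimension, and (N) holds. However, points taken from the children $[w1],[w2],\ldots$ form a $\rho_w$-star with a hub in $[w0]$. Thus every non-empty open set has infinite Nagata dimension. By our theorems, in this family it is safe to learn one metric, and unsafe to learn a metric for each query.
\end{xmpl}

\subsection{From closed sets to measures}
Conditions (N) and (V) will be used through the following observation.

\begin{lmm}\label{l:compact}
Suppose every non-empty closed subset of $\Omega$ has a finite tuple of portions belonging to a class $\mathcal P$. Let $\mu$ be a Borel probability measure and $\ve\in(0,1)$. Then there are $c>0$ and finitely many tuples of Borel sets in $\mathcal P$ such that every Borel set $A$ with $\mu(A)\geq\ve$ satisfies $\min_a\mu(A\cap U_a)>c$ for one of these tuples.
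\end{lmm}

\begin{proof}
The set $G=\{g\in L^2(\mu)\colon 0\leq g\leq1,\ \int g\,d\mu\geq\ve\}$ is weakly compact. For $g\in G$, take a tuple $(U_a)\in\mathcal P$ of portions of the support of the measure $g\,d\mu$. The number $c_g=\frac12\min_a\int_{U_a}g\,d\mu$ is positive, and the functions $h$ with $\min_a\int_{U_a}h\,d\mu>c_g$ form a weak neighbourhood of $g$. Choose a finite subcover of $G$, let $c$ be the least of the corresponding numbers $c_g$, and note that $\chi_A\in G$.
\end{proof}

\subsection{A covering lemma without symmetry}
For a metric, the next inequality comes from selecting balls in the order of decreasing radii. This does not work for members of $\D^\ast$, and we use a fractional cover instead.

\begin{lmm}\label{l:cover}
Let $\rho$ be a distance having no stars of more than $M\geq1$ points in a Borel set $A$. Let $B_x$, $x\in A$, be $\rho$-balls centred at $x$, the set $\{(x,y)\colon x\in A,\ y\in B_x\}$ being Borel. If $\nu$ and $\lambda$ are finite Borel measures with $\nu(B_x)<\lambda(B_x)$ for all $x\in A$, then $\nu(A)\leq2M\lambda(\Omega)$.
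\end{lmm}

\begin{proof}
Note that $x\in B_x$, since $B_x\neq\emptyset$. We first show that $\nu'(F)\leq2M\lambda(\Omega)$ whenever $\nu'$ is a measure on a non-empty finite set $F\subseteq A$ and $\nu'(B_x)\leq\lambda(B_x)$ for all $x\in F$.

For a probability vector $p$ on $F$ put $h_p=\sum_{x\in F}p_x\chi_{B_x}$. Apply the Kakutani fixed point theorem to the map which sends $p$ to the set of probability vectors carried by the minimizers of $h_p|_F$. We get $p$ and $v>0$ such that $h_p\geq v$ on $F$, with equality on the support of $p$.

Let $y\in\Omega$ and $T=\{x\in F\colon p_x>0,\ y\in B_x\}$, so that $h_p(y)=p(T)$. Join distinct $x,z\in T$ by an edge if $z\in B_x$ or $x\in B_z$. An independent set of this graph is a star, so it has at most $M$ vertices. By the Motzkin--Straus theorem \cite{MS}, the sum of $p_xp_z$ over the ordered pairs of equal or adjacent vertices is therefore at least $p(T)^2/M$. Consequently,
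\[v\,p(T)=\sum_{z\in T}p_zh_p(z)\geq\sum_{x,z\in T}p_xp_z\chi_{B_x}(z)\geq\frac{p(T)^2}{2M}.\]
So $h_p\leq2Mv$ everywhere, and $v\nu'(F)\leq\int h_p\,d\nu'\leq\int h_p\,d\lambda\leq2Mv\lambda(\Omega)$.

In general, rescale both measures so that $\nu(\Omega)=1$. Let $\nu_j$ be the empirical measure of independent points $\xi_1,\ldots,\xi_j$ with law $\nu$, and let $F_j$ consist of those $\xi_i\in A$ for which $\nu_j(B_{\xi_i})\leq\lambda(B_{\xi_i})$. By the above, $\nu_j(F_j)\leq2M\lambda(\Omega)$. By the law of large numbers, applied conditionally on $\xi_1$, we have $\E\nu_j(F_j)=P[\xi_1\in F_j]\to\nu(A)$.
\end{proof}

\subsection{A Sauer--Shelah lemma for joint shattering}
A family of subsets of an $n$-element set having VC dimension $\leq M$ has at most $(n+1)^M$ members, by the Sauer--Shelah lemma (\cite{DGL}, Chapter 13). A bound on the joint dimension allows exponentially many members. What survives is that each member is close, in at least one of its parts, to a set from a list of polynomial length. The proof uses conditioning on a few random coordinates, the ``pinning'' idea of Montanari \cite{montanari} and of Raghavendra and Tan \cite{RT}. Here the coordinates are drawn from the random set itself, which lets us treat sparse sets.

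\begin{lmm}\label{l:sauer}
For all $q,M\geq1$ and $\theta\in(0,1)$ there is $T$ with the following property. Let $V_1,\ldots,V_q$ be disjoint sets of $n\geq2$ elements each. Let $\mathcal C$ be a family of subsets of $\bigcup_aV_a$ which shatters no set having $M$ elements in each $V_a$. Then there is a list of at most $n^T$ sets such that, for every $S\in\mathcal C$, some $a$ and some $L\subseteq V_a$ from the list satisfy
\[\abs{(S\cap V_a)\,\triangle\,L}\leq\theta\abs{S\cap V_a}.\]
\end{lmm}

\begin{proof}
Write $S_a=S\cap V_a$, and say that such an $L$ \emph{serves} $S$. After splitting $\mathcal C$ into at most $(n+1)^q$ subfamilies, we may assume that the sizes $\abs{S_a}=s_a$ do not depend on $S$. We may also assume them positive, since otherwise $L=\emptyset$ serves everybody. It is enough to find $n^{T'}$ sets, with $T'=T'(q,M,\theta)$, that serve at least half of $\mathcal C$. Indeed, repeating this for the remaining members, we finish in at most $qn+1$ rounds. Put
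\[h=qM,\qquad\gamma=\theta/4,\qquad\alpha=\gamma^h/(h2^{h+1}),\]
and fix an integer $t_0$ with $h2^hq/(t_0\alpha^2)<\gamma^h/2$.

\emph{Step 1: pinning.} Let $S$ be uniformly distributed in $\mathcal C$. Given $S$, let $y_\iota$, $\iota=(a,j)\in[q]\times\N$, be independent, with $y_{(a,j)}$ uniform in $S_a$. For a finite set $J$ of indices let
\[p_J(y)=P[y\in S\mid y_\iota,\ \iota\in J].\]
Because the sizes $s_a$ are fixed, the conditional law of $S$ here is uniform on the members of $\mathcal C$ containing all $y_\iota$, $\iota\in J$. We have $\sum_{y\in V_a}p_J(y)=s_a$, so the quantity
\[\Phi(J)=\sum_a\frac1{s_a}\sum_{y\in V_a}\E\,p_J(y)^2\]
lies in $[0,q]$. By the orthogonality of martingale increments, for $J\subseteq J'$,
\[\Phi(J')-\Phi(J)=\sum_a\frac1{s_a}\sum_{y\in V_a}\E\,(p_{J'}(y)-p_J(y))^2\geq0.\]
Put $J_t=[q]\times[tM]$. There is $t$ with $0\leq t<t_0$ and $\Phi(J_{t+1})-\Phi(J_t)\leq q/t_0$. Let $I=J_t$ and $D=J_{t+1}\setminus J_t$, so $\abs D=h$.

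Let $J\subseteq D$ and $\iota=(a,j)\in D\setminus J$. Given $S$ and the points indexed by $I\cup J$, the point $y_\iota$ takes each value in $V_a$ with probability at most $1/s_a$. Hence
\[\E\,(p_{I\cup J}(y_\iota)-p_I(y_\iota))^2\leq\Phi(I\cup J)-\Phi(I)\leq q/t_0.\]
By the Markov inequality and the choice of $t_0$, with probability $>1-\gamma^h/2$,
\begin{equation}\label{eq:pin}
\abs{p_{I\cup J}(y_\iota)-p_I(y_\iota)}\leq\alpha\quad\mbox{for all }J\subseteq D,\ \iota\in D\setminus J.
\end{equation}

\emph{Step 2: shattering.} Let $L_a=\{y\in V_a\colon p_I(y)>1-\gamma\}$. We claim that with probability at least $1/2$ there is $a$ with $\abs{S_a\setminus L_a}\leq\gamma s_a$. Otherwise, with probability at least $\gamma^h/2$, all the numbers $\pi_\iota=p_I(y_\iota)$, $\iota\in D$, are at most $1-\gamma$. Fix an outcome for which this happens together with \eqref{eq:pin}.

For $J\subseteq D$, let $Q_J$ be the number of members of $\mathcal C$ containing all $y_\iota$, $\iota\in I\cup J$. It is positive, as $S$ is one of them, and $Q_{J\cup\{\iota\}}/Q_J=p_{I\cup J}(y_\iota)$. For $J'\subseteq D\setminus J$, the ratio $Q_{J\cup J'}/Q_J$ is thus a product of numbers in $[0,1]$, one for each $\iota\in J'$, which is within $\alpha$ of $\pi_\iota$. So the ratio is within $h\alpha$ of $\prod_{\iota\in J'}\pi_\iota$. By inclusion and exclusion, among the members counted by $Q_J$ the proportion of those missing all $y_\iota$, $\iota\in D\setminus J$, is
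\[\sum_{J'\subseteq D\setminus J}(-1)^{\abs{J'}}\frac{Q_{J\cup J'}}{Q_J}\geq\prod_{\iota\in D\setminus J}(1-\pi_\iota)-2^hh\alpha\geq\frac{\gamma^h}2>0.\]
As $J$ is arbitrary, the points $y_\iota$, $\iota\in D$, are distinct and are shattered by $\mathcal C$. There are $M$ of them in each $V_a$. This contradiction proves the claim.

\emph{Step 3: the list.} We have $\abs{L_a}\leq s_a/(1-\gamma)\leq(1+2\gamma)s_a$. If $\abs{S_a\setminus L_a}\leq\gamma s_a$, then
\[\abs{S_a\triangle L_a}=\abs{L_a}-s_a+2\abs{S_a\setminus L_a}\leq4\gamma s_a=\theta s_a.\]
So the possible values of $L_1,\ldots,L_q$ serve at least half of $\mathcal C$. They are determined by the points $y_\iota$, $\iota\in I$, so there are at most $qn^{ht_0}$ of them.
\end{proof}

\section{Proof of Theorem \ref{th:main}: consistency}\label{s:cons}

In this section $\D$ is any family of distances. We prove the following statement, in which $\D$ need not be localizing.

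\begin{thrm}\label{th:cons}
Let $\D$ satisfy {\rm (N)} and {\rm (V)}, and let $k_n/\log n\to\infty$. For every learning problem and every $\ve\in(0,1)$ there is $s>0$ such that, under any selection rule, almost surely
\[\mu\{x\colon R_n(x)<s,\ \abs{\eta_n(x)-\eta(x)}>\ve\}<\ve\quad\mbox{for all large }n.\]
\end{thrm}

Together with Lemma \ref{l:shrink} and \eqref{eq:plug}, this gives the implication (3)$\Rightarrow$(1) of Theorem \ref{th:main}. Fix $(\mu,\eta)$ and $\ve$, and put
\[\delta=\ve/12,\qquad\theta=\delta/12.\]

\subsection{Typical sets}
Call a Borel set $B$ \emph{typical} for the sample if
\[\abs{N_b(B)-m_b(B)}\leq\delta(k+m(B)),\qquad b=0,1.\]
We use the symmetrization of Vapnik and Chervonenkis. Draw a \emph{double sample} $(X_i,Y_i)_{i\leq2n}$. For each $i\leq n$, toss a fair coin to decide which of the elements number $i$ and $n+i$ goes to $\sigma$, the other one going to $\sigma'$. Then $\sigma$ and $\sigma'$ are independent $n$-samples. The \emph{trace} of a set $B$ is $\{i\in[2n]\colon X_i\in B\}$. For $S\subseteq[2n]$ and $b\in\{0,1\}$, take the difference between the numbers of indices in $S$ with label $b$ that went to $\sigma$ and to $\sigma'$. Let $\Delta(S)$ be the larger of the absolute values of these two differences. Given the double sample, each difference is a sum of at most $\abs S$ independent random signs. By the Hoeffding inequality, for a fixed $S$ and $\tau>0$,
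\begin{equation}\label{eq:hoeff}
P_{\rm coins}[\Delta(S)\geq\tau(k+\abs S)]\leq4e^{-\tau^2(k+\abs S)/2}.
\end{equation}
Call $S$ \emph{unbalanced} if $\Delta(S)\geq\theta(k+\abs S)$.

\begin{lmm}\label{l:sym}
Let $q$ sets depend on $\sigma$ in a Borel way, and let $k\geq2q/\delta^2$. The probability that none of them is typical is at most twice the probability that all their traces are unbalanced.
\end{lmm}

\begin{proof}
Fix $\sigma$ for which none of the sets is typical. Consider one of them, drop it from the notation, and mark the counts in $\sigma'$ with a prime. By the Chebyshev inequality, $\abs{N'_b-m_b}\leq\frac\delta2(k+m)$ for $b=0,1$, except with probability at most $4m/(\delta^2(k+m)^2)\leq1/(\delta^2k)$. So with probability at least $1/2$ this holds for all $q$ sets. In that case the trace $S$ of each of them has $\Delta(S)>\frac\delta2(k+m)$. Also, $N'\leq2(k+m)$ and $\abs S=N+N'\leq2N'+2\Delta(S)$. Therefore $k+\abs S\leq5(k+m)+2\Delta(S)\leq12\Delta(S)/\delta$.
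\end{proof}

\begin{lmm}\label{l:typical}
Let $\dim_{VC}(U_1,\ldots,U_q)<\infty$. There is $T$ with the following property. Let $x_a\in U_a$, let $C_a\subseteq U_a$ be Borel sets, and let $B_a$ be $\rho_\sigma$-balls centred at $x_a$, depending on $\sigma$ in a Borel way. If $k\geq2q/\delta^2$, then
\[P[\mbox{none of the sets }B_a\cap C_a\mbox{ is typical}\,]\leq8(2n)^Te^{-\theta^2k/32}.\]
\end{lmm}

\begin{proof}
Fix the double sample, and let $V_1,\ldots,V_q$ be disjoint copies of $[2n]$. To every $\rho\in\D$ and every choice of $\rho$-balls $B'_a$ centred at $x_a$, associate the set whose part in $V_a$ is the trace of $B'_a\cap C_a$. The family of all these sets does not depend on the coins. It shatters no set with $\dim_{VC}(U_1,\ldots,U_q)+1$ elements in each $V_a$. Apply Lemma \ref{l:sauer} with $\theta/2$ in place of $\theta$ to get a list of at most $(2n)^T$ sets.

Suppose the traces of all the sets $B_a\cap C_a$ are unbalanced. One of them, $S$, satisfies $\abs{S\triangle L}\leq\frac\theta2\abs S$ for some $L$ from the list. Then
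\[\Delta(L)\geq\Delta(S)-\abs{S\triangle L}\geq\tfrac\theta2(k+\abs S)\geq\tfrac\theta4(k+\abs L).\]
It remains to use \eqref{eq:hoeff}, the union bound over the list, and Lemma \ref{l:sym}.
\end{proof}

\subsection{Typical balls give the right answer}
A \emph{mosaic} is a finite family of pairwise disjoint compact sets $C_1,\ldots,C_l$, on each of which the oscillation of $\eta$ is at most $\delta$. We write $C=\bigcup_iC_i$. By inner regularity there are mosaics with $\mu(\Omega\setminus C)$ arbitrarily small, and their pieces may be required to lie in the elements of a given countable Borel partition. Given a mosaic, let $W_n$ be the set of $x\in C$ such that, for the piece $C_i$ containing $x$, at least one of the sets $B^\circ_x\cap C_i$ and $B^\bullet_x\cap C_i$ is not typical.

Lemma \ref{l:typical} says nothing about the sample points lying outside the piece. Those are dealt with by condition (N).

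\begin{lmm}\label{l:bias}
Let $\D$ satisfy {\rm (N)}. For every mosaic and every $c\in(0,1)$ there is $s>0$ such that almost surely, for all large $n$ and whichever $\rho\in\D$ is used,
\[\mu\{x\in C\setminus W_n\colon R_n(x)<s,\ \abs{\eta_n(x)-\eta(x)}>\ve\}<c.\]
\end{lmm}

\begin{proof}
Apply Lemma \ref{l:compact}, with $c$ in place of $\ve$, to the class of tuples of finite joint Nagata dimension. We get a number $c'>0$ and finitely many tuples, all of dimension less than some $M$. Choose $s$ so that the open $s$-neighbourhoods $O_i$ of the pieces $C_i$ are pairwise disjoint and their union $O$ satisfies $\mu(O\setminus C)<c'\delta/(2M)$. Almost surely, $\mu_n(O\setminus C)<c'\delta/(2M)$ for all large $n$. Fix such a sample and $\rho\in\D$.

Let $H$ consist of those $x\in C_i$, $i\leq l$, for which one of the two $k$-NN balls, $B$, satisfies
\[N(B\cap O_i\setminus C_i)>\delta\,m(B\cap C_i).\]
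Each of our tuples has a member $U$ in which there is no $\rho$-star of more than $M$ points. Apply Lemma \ref{l:cover} with $A=H\cap U\cap C_i$, with $\nu$ the restriction of $\mu$ to $C_i$, and with $\lambda$ the restriction of $\delta^{-1}\mu_n$ to $O_i\setminus C_i$. Summing over $i$, we get $\mu(H\cap U)\leq2M\delta^{-1}\mu_n(O\setminus C)<c'$. By the choice of the tuples, $\mu(H)<c$.

Now let $x\in C_i\setminus(W_n\cup H)$ and $R_n(x)<s$. Let $B$ be either of the two $k$-NN balls, and write $m=m(B\cap C_i)$. All the sample points in $B$ belong to $O_i$, so
\[\abs{N_b(B)-m_b(B\cap C_i)}\leq2\delta(k+m),\qquad b=0,1.\]
Also, $\abs{m_1(B\cap C_i)-\eta(x)m}\leq\delta m$, and $k+N(B)\geq(1-2\delta)(k+m)\geq(k+m)/2$. Since $N_1-\eta(x)N=(1-\eta(x))N_1-\eta(x)N_0$, it follows that
\[\abs{N_1(B)-\eta(x)N(B)}\leq3\delta(k+m)\leq6\delta(k+N(B)).\]
Averaging over the two balls as in \eqref{eq:mix}, we obtain $\abs{\eta_n(x)-\eta(x)}\leq12\delta=\ve$.
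\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}
Apply Lemma \ref{l:compact} to $\ve$ and the class of tuples of finite joint VC dimension. We get $c\in(0,1)$ and finitely many tuples. Choose a mosaic with $\mu(\Omega\setminus C)<c/3$, each piece of which is either contained in or disjoint from each member of each tuple. Let $s$ be given by Lemma \ref{l:bias} for this mosaic and $c/3$.

For each of the tuples, the Fubini theorem and Lemma \ref{l:typical} give, for large $n$,
\[\E\prod_{a=1}^q\mu(W_n\cap U_a)=\int_{\prod_a(U_a\cap C)}P[x_1,\ldots,x_q\in W_n]\,d\mu^q\leq8(2n)^Te^{-\theta^2k_n/32}.\]
Here the lemma is applied to the pieces containing the points $x_a$. The ball $B_a$ is the open $k$-NN ball if its intersection with the piece is not typical, and the closed one otherwise. The right-hand side is summable, because $k_n/\log n\to\infty$. Hence $\min_a\mu(W_n\cap U_a)\to0$ almost surely.

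Let $A_n$ be the set in the statement of the theorem. Almost surely, for all large $n$, we have $\mu(A_n\setminus W_n)<2c/3$, and therefore $\min_a\mu(A_n\cap U_a)<c$ for every one of our tuples. By their choice, $\mu(A_n)<\ve$. \qed

\section{Proof of Theorem \ref{th:main}: inconsistency}\label{s:incons}

The implication (1)$\Rightarrow$(2) is trivial, and (2)$\Rightarrow$(3) is contained in the next result.

\begin{thrm}\label{th:incons}
Let $\D$ be a localizing family of distances with property {\rm (C)}, and let $k_n/n\to0$.
\begin{enumerate}
\item[(a)] If {\rm (N)} fails, there are a learning problem with $\ell^\ast=0$ and a sequence of distances in $\D$, not depending on the data, for which $\limsup\E\ell_n\geq1/2$.
\item[(b)] If {\rm (V)} fails, there are a learning problem with $\eta\equiv1/3$ and a selection rule for which $\limsup\E\ell_n>1/3=\ell^\ast$.
\end{enumerate}
\end{thrm}

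Part (a) adapts the construction of Preiss \cite{preiss79} and Pestov \cite{P} to a distance which changes from one level to the next. In part (b) it is the noise in the labels that misleads the classifier.

\subsection{The common scheme}
Let $K$ be a non-empty closed set at which the condition fails, so that all tuples of its portions have infinite dimension of the relevant kind. Clearly, $K$ has no isolated points.

Stage $j=0,1,\ldots$ of the construction consists of finitely many pairwise disjoint closed $d$-balls, called \emph{cells}. They have centres in $K$, radii in $(0,2^{-j}]$, and positive weights adding up to one. Stage $0$ has one cell. Every cell of stage $j+1$ lies in a cell of stage $j$, and the weight of a cell is the sum of the weights of its subcells. By completeness, each nested sequence of cells shrinks to a point. The image of the natural measure on the set of such sequences is a Borel probability measure $\mu_0$ on $\Omega$ which gives every cell its weight.

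Given finitely many distinct points $z_a\in K$ in the interiors of cells, \eqref{eq:loc} lets us find portions $U_a\ni z_a$ of $K$, lying in the same interiors, so small that
\begin{equation}\label{eq:isol}
\rho(x,y)<\rho(x,z)\quad\mbox{for all }\rho\in\D,\ x,y\in U_a,\ z\in U_{a'},\ a'\neq a.
\end{equation}
Along with the stages we will choose sample sizes $n_0<n_1<\ldots$ For all other $n$ a fixed member of $\D$ is used.

\subsection{Condition (N) fails}\label{ss:N}

\subsubsection{Step of recursion}
Let the cells of stage $j$ have centres $z_a$ and weights $w_a$. Since $k_n/n\to0$, we can choose $n_j$ so that, for each $a$, a binomial variable with parameters $n_j$ and $2^{-j-2}w_a$ is at least $k_{n_j}$ with probability $\geq1-2^{-j}$. Put $M=2^{j+2}n_j$ and take portions $U_a$ as in \eqref{eq:isol}. Some $\rho_j\in\D$ has a star of $M$ points in every $U_a$; let $y_a^j$ be its hub. By (C), we may assume $\rho_j$ to be continuous at all pairs formed by these points and hubs.

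The points of the star in $U_a$ become centres of new cells, of weight $w_a/M$ each. If $z$ is one of them, then $\rho_j(z,y_a^j)<\rho_j(z,z')$ for every other new centre $z'$, by the definition of a star and \eqref{eq:isol}. So we can choose numbers $r_z$ and make the new cells so small that
\begin{equation}\label{eq:star}
\rho_j(x,y_a^j)<r_z<\rho_j(x,x')
\end{equation}
whenever $x$ is in the cell of $z$ and $x'$ is in any other new cell.

\subsubsection{The learning problem}
The weights of cells tend to zero, so $\mu_0$ has no atoms. Let $\mu$ be the sum of $\frac12\mu_0$ and of point masses $2^{-j-2}w_a$ placed at the hubs $y^j_a$, for all $j$ and $a$. This is a probability measure. Let $\eta$ be the indicator function of the countable set of hubs. Then $\ell^\ast=0$, and the points labelled $0$ are distributed according to $\frac12\mu_0$.

\subsubsection{Absence of consistency}
Use $\rho_j$ when $n=n_j$. Let $x$ belong to the cell of stage $j+1$ with centre $z\in U_a$. With probability $\geq1-2^{-j}$ the hub $y^j_a$ occurs in the sample at least $k$ times, and then all the $k$ neighbours of $x$ lie in the ball $B=\{y\colon\rho_j(x,y)<r_z\}$. By \eqref{eq:star}, the part of $B$ labelled $0$ has measure at most $w_a/(2M)$, so with probability $\geq1-2^{-j}$ it contains no sample points. Thus $x$ gets the label $1$ with probability $\geq1-2^{1-j}$. Integrating against $\frac12\mu_0$, we obtain $\E\ell_{n_j}\geq\frac12-2^{-j}$.

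\subsection{Condition (V) fails}

\subsubsection{Step of recursion}
Given stage $j$, choose $n=n_j$ so that $u=100k_n/n$ does not exceed the weight of any cell. Divide the weight $w$ of each cell into $\lceil w/u\rceil$ equal parts, and assign them to distinct points of $K$ in the interior of that cell. We get points $z_a$ with weights $w_a\in[u/2,u]$. Take portions $U_a$ as in \eqref{eq:isol}, and jointly shattered sets $Z_a\subseteq U_a$ of $M=8n^2$ elements, with centres $x_a\in U_a$. Note that $x_a\notin Z_a$, as every non-empty ball contains its centre.

The points $x_a$ and the points of the sets $Z_a$ become centres of new cells. The cell of $x_a$ has weight $w_a/1000$, and the rest of $w_a$ is shared equally by the cells of $Z_a$.

For each of the finitely many choices $\mathbf S=(S_a)$ of subsets $S_a\subseteq Z_a$, fix $\rho_{\mathbf S}\in\D$ which realizes it and, by (C), is continuous at all pairs of new centres. By \eqref{eq:isol} and continuity, the new cells can be made so small that the following holds for all $\mathbf S$ and $a$. If $x$ is in the cell of $x_a$, then every point in the cells of $S_a$ is strictly $\rho_{\mathbf S}$-closer to $x$ than every point in the new cells with centres outside $S_a\cup\{x_a\}$.

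\subsubsection{The learning problem and the selection rule}
Let $\mu=\mu_0$ and $\eta\equiv1/3$. Given a sample of size $n_j$, let $S_a$ consist of those points of $Z_a$ whose cells contain a sample point labelled $1$, and select $\rho_{\mathbf S}$.

\subsubsection{Absence of consistency}
Fix $a$ and consider three events.
\begin{enumerate}
\item[(i)] The cell of $x_a$ contains at least $k/2$ sample points. Their expected number is at most $k/10$, so the probability is at most $1/5$.
\item[(ii)] The cells of $Z_a$ contain fewer than $k$ sample points labelled $1$. This number is binomial with mean at least $16k$, so by the Chebyshev inequality the probability is at most $1/10$.
\item[(iii)] Some cell of $Z_a$ contains two sample points. The probability is at most $n^2/(2M)=1/16$.
\end{enumerate}
With probability more than $1/2$ none of them occurs. In that case the cells of $S_a$ contain at least $k$ sample points, all labelled $1$. For $x$ in the cell of $x_a$, all the $k$ neighbours then lie in the cells of $S_a\cup\{x_a\}$, and more than half of them lie in the cells of $S_a$. So $x$ gets the label $1$, which is wrong with probability $2/3$ instead of $1/3$. The cells of the points $x_a$ have total measure $1/1000$, whence $\E\ell_{n_j}\geq\frac13+\frac1{6000}$. This completes the proofs of Theorems \ref{th:incons} and \ref{th:main}. \qed

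\section{Metrics learned from an independent sample, or at each query}\label{s:variants}

We keep the notation of Section \ref{s:cons}. Let a localizing family of distances satisfy (N), and let $k_n\to\infty$, $k_n/n\to0$. By Lemmas \ref{l:shrink} and \ref{l:bias} and by \eqref{eq:plug}, consistency follows once we find, for each $\ve\in(0,1)$, a mosaic with
\begin{equation}\label{eq:goal}
\mu(\Omega\setminus C)<\ve\qquad\mbox{and}\qquad\E\mu(W_n)\to0.
\end{equation}

\subsection{Proof of Theorem \ref{th:split}}
The implication (1)$\Rightarrow$(3) is Theorem \ref{th:incons}(a).

(3)$\Rightarrow$(1). Take any mosaic, condition on $\rho_n$, and fix $x\in C_i$. The sets $B\cap C_i$, where $B$ is a $\rho_n$-ball centred at $x$, are nested, so they have at most one trace of each cardinality. By Lemma \ref{l:sym} and \eqref{eq:hoeff}, $P[x\in W_n]\leq8\sum_{j\geq k}e^{-\theta^2j/2}$ for large $n$. This gives \eqref{eq:goal}.

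(3)$\Rightarrow$(2). Let $c\in(0,1)$. Choose disjoint compact sets $C_1,\ldots,C_l$, on each of which the oscillation of $f$ is at most $\ve/2$, with union $C$ of measure $>1-c$. Let $O$ be the closed $s$-neighbourhood of $C$, where $s$ is less than the distances between the sets $C_i$. Define a measure $\lambda$ by
\[d\lambda=\frac2\ve\Big(\abs f+\sup_C\abs f\Big)\chi_{O\setminus C}\,d\mu.\]
If $x\in C$, $B\subseteq\bar B_s(x)$ and $\int_B\abs{f-f(x)}\,d\mu>\ve\mu(B)$, then $\lambda(B)>\mu(B)$.

Let $A$ be the set in (2). In its definition it is enough to consider rational radii, and for a fixed radius the inclusion $B\subseteq\bar B_s(x)$ is a closed condition on $x$. So $A$ is Borel, and the balls can be chosen in a Borel way. Take $c'$, $M$ and the tuples as in the proof of Lemma \ref{l:bias}. For small $s$ we have $2M\lambda(\Omega)<c'$. Whatever $\rho$ is, Lemma \ref{l:cover} then shows that each tuple has a member $U$ with $\mu(A\cap C\cap U)<c'$. Hence $\mu(A)<2c$.

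(2)$\Rightarrow$(3). Suppose (N) fails, and take $\mu$, $f=\eta$ and the balls $B$ from Subsection \ref{ss:N}. For $\mu_0$-almost every $x$ we have $\eta(x)=0$. The hub in $B$ has mass at least $2^{-j-2}w_a\geq w_a/M$, so the average of $\eta$ over $B$ is at least $2/3$. By \eqref{eq:star}, $B$ misses a point at a $d$-distance $\leq2^{1-j}$ from $x$. In view of \eqref{eq:loc}, for each $s>0$ and all large $j$ we have $B\subseteq\bar B_s(x)$ for all these $x$. So the supremum in (2) with $\ve=1/2$ is at least $1/2$ for every $s$. \qed

\subsection{Proof of Theorem \ref{th:query}}
The implication (1)$\Rightarrow$(2) is trivial, and (2)$\Rightarrow$(3) follows from Theorem \ref{th:incons}, applied to $\D^\ast$, and Proposition \ref{p:sigma}.

Assume (3). By the same proposition, $\D^\ast$ satisfies (N), and there is a mosaic with $\mu(\Omega\setminus C)<\ve$ whose pieces are finite dimensional for $\D$. Let $G$ be one of the pieces, with a constant $M$ as in Definition \ref{d:sigma}. We have to show that $\E\mu(W_n\cap G)\to0$. The logarithm disappears because all the small balls around a query, taken together, reach few sample points. The size of such a union plays the role of Alexander's capacity function \cite{alexander}, and we bound it by a counting argument in the manner of Stone \cite{stone}.

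Let $X_0$ be a query independent of the double sample. If $X_0\in G$, let $\mathcal T$ be the family of traces of the sets $B\cap G$, where $B$ runs over the balls centred at $X_0$ of all the metrics in $\D$. If $X_0\notin G$, let $\mathcal T=\emptyset$. For $r\geq1$, let $E_r$ be the union of those traces in $\mathcal T$ that have at most $r$ elements. These objects are measurable, because the realizability of a given trace is expressed by strict inequalities between values of continuous metrics. We claim that
\begin{equation}\label{eq:env}
\E\abs{E_r}\leq M(2r+1).
\end{equation}

For $0\leq j\leq2n$, define $E_r^j$ in the same way, with $X_j$ as the query and the other $2n$ points as the sample. Fix $i$ and let $J=\{j\colon i\in E_r^j\}$. For each $j\in J$ choose a ball $B_j$ witnessing this, and join $j$ to every other $j'\in J$ with $X_{j'}\in B_j$. The resulting graph has at most $r\abs J$ edges, so by Tur\'an's theorem it has an independent set of at least $\abs J/(2r+1)$ vertices. The corresponding balls form a disconnected family with centres in $G$, and they all contain $X_i$. Hence $\abs J\leq M(2r+1)$. Summing over $i$ and using exchangeability, we get \eqref{eq:env}.

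By the Markov inequality, $\abs{E_r}\leq r^3$ for all $r\geq k$, except with probability at most $\sum_{r\geq k}3M/r^2$. This event does not involve the coins. When it occurs, the Sauer--Shelah lemma shows that $\mathcal T$ has at most $(r^3+1)^M$ members of cardinality $r-k$. By Lemma \ref{l:sym}, applied for each value of $X_0$, and by \eqref{eq:hoeff}, for large $n$
\[\E\mu(W_n\cap G)\leq2\sum_{r\geq k_n}\Big(\frac{3M}{r^2}+4(r^3+1)^Me^{-\theta^2r/2}\Big).\]
The right-hand side tends to zero, which proves \eqref{eq:goal}. \qed

\section{The logarithm in Theorem \ref{th:main} cannot be improved}\label{s:log}

\begin{thrm}\label{th:log}
Let $\liminf k_n/\log n<\infty$. There are a compact metric space $(\Omega,d)$ and a family $\D$ of ultrametrics $\rho$ with $\frac34d\leq\rho\leq d$, such that $\dim_{Nag}(\Omega)=0$ and $\dim_{VC}(\Omega)<\infty$, yet under some selection rule the $k$-NN classifier is not universally consistent.
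\end{thrm}

\begin{proof}
Fix $\beta>0$ with $k_n\leq\beta\log n$ for infinitely many $n$.

\emph{Blocks.} There is $D=D(\beta)$ such that, for every large $v$, some family $\mathcal H$ of subsets of $[v]$ of size $h=\lceil2\beta\log v\rceil$ has two properties. Distinct members of $\mathcal H$ have fewer than $D$ common elements, and every subset of $[v]$ with at least $v/40$ elements contains a member of $\mathcal H$.

To see this, fix an integer $e_0\geq2\beta\log50+3$, put $D=2e_0+1$, and take $v^{e_0}$ independent uniformly random $h$-subsets. For large $v$, each of them lies in a given set of at least $v/40$ elements with probability $\geq50^{-h}\geq v^{2-e_0}$. So the second property fails with probability at most $2^v\exp(-v^2)$. The first one fails with probability at most $v^{2e_0}(h^2/v)^D$. Both bounds tend to zero.

\emph{The family.} Recursively choose large integers $n_j\geq(v_1\cdots v_{j-1})^2$ with $k_{n_j}\leq\beta\log n_j$, and put $v_j=\lceil n_j/(v_1\cdots v_{j-1})\rceil$. Then $n_j\leq v_1\cdots v_j\leq2n_j$ and $v_j\geq\sqrt{n_j}$. Let $\mathcal H_j$ be a family as above for $v=v_j$. Its members have at least $k_{n_j}$ elements. Let $\Omega=\prod_j[v_j]$, with $d(x,y)=2^{-j}$ if $x$ and $y$ first differ in the coordinate $j$.

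A member $\rho$ of $\D$ is specified by a level $j$ and, for each word of length $j-1$, a collection of pairwise disjoint members of $\mathcal H_j$, called blocks. We put $\rho(x,y)=\frac34d(x,y)$ if $x,y$ first differ in the coordinate $j$ and $x_j,y_j$ belong to the same block of their common prefix. Otherwise $\rho(x,y)=d(x,y)$. This is an ultrametric, so it has no stars of two points.

Suppose the balls centred at $x$ shatter a set $Z$ with $\abs Z\geq3$. Every $\rho\in\D$ preserves strict inequalities between $d$-distances, so all the points of $Z$ first differ from $x$ in the same coordinate $j$. A non-empty proper subset of $Z$ can only be cut out by a member of $\mathcal H_j$. Hence the $j$-th coordinates of the points of $Z$ are distinct. For $z\neq z'$ in $Z$, the sets $Z\setminus\{z\}$ and $Z\setminus\{z'\}$ come from distinct members of $\mathcal H_j$ with at least $\abs Z-2$ common elements. Thus $\abs Z\leq D+1$.

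\emph{Absence of consistency.} Let $\mu$ be the product of the uniform measures, and let $\eta\equiv1/3$. For $n=n_j$, mark a cylinder of length $j$ if it contains exactly one sample point and this point is labelled $1$. Each cylinder is marked with probability at least $1/(6e)>1/20$. Within each cylinder of length $j-1$, keep choosing disjoint blocks made of marked cylinders, until fewer than $v_j/40$ marked cylinders are left. Select the corresponding metric. The expected measure of the union of the blocks is at least $1/40$. For a query in a block, all the $k$ neighbours lie in the same block and are labelled $1$. Therefore $\E\ell_{n_j}\geq\frac13+\frac1{120}$.
\end{proof}

\section{Learning a metric in the Euclidean space}\label{s:eucl}

Let $\Omega=\R^p$ with the Euclidean norm $\abs\cdot$. For $\kappa\geq1$, let $\mathcal N_\kappa$ be the family of metrics given by all the norms with $\abs v\leq\norm v\leq\kappa\abs v$. It is localizing. The following is the usual cone argument, cf.\ \cite{stone,hatko}.

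\begin{lmm}\label{l:cone}
For the family $\mathcal N_\kappa$, the whole space $\R^p$ satisfies condition {\rm (a)} of Definition \ref{d:sigma} with $M=(1+2\kappa)^p$.
\end{lmm}

\begin{proof}
Let two or more balls, with centres $x_i$ and norms $\norm\cdot_i$, form a disconnected family and contain the origin. Then all $x_i\neq0$; put $e_i=x_i/\abs{x_i}$. Suppose $i\neq j$, $t=\abs{x_j}/\abs{x_i}\leq1$, and $\abs{e_i-e_j}\leq1/\kappa$. Then
\[\norm{x_i-x_j}_i\leq(1-t)\norm{x_i}_i+\kappa\abs{x_j}\abs{e_i-e_j}\leq(1-t)\norm{x_i}_i+t\abs{x_i}\leq\norm{x_i}_i,\]
so the $i$-th ball contains $x_j$, a contradiction. Thus the unit vectors $e_i$ are $1/\kappa$-separated, and a comparison of volumes finishes the proof.
\end{proof}

\begin{crllr}\label{c:mahal}
Suppose the neighbours of $x\in\R^p$ are found by means of the distance $\abs{A(x-X_i)}$, where the invertible matrix $A$ is an arbitrary Borel function of $x$ and of the labelled sample, and its condition number is bounded by a constant. Then the $k$-NN classifier is universally consistent whenever $k_n\to\infty$ and $k_n/n\to0$.
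\end{crllr}

\begin{proof}
After rescaling, all these metrics belong to one family $\mathcal N_\kappa$. Their balls are sublevel sets of quadratic polynomials, so they form a class of finite VC dimension (\cite{DGL}, Chapter 13). Apply Lemma \ref{l:cone} and Theorem \ref{th:query}.
\end{proof}

This covers locally adaptive rules in the style of Hastie and Tibshirani \cite{HT}, once the condition number is capped. For general norms the situation is different, even if one norm has to serve all the queries.

\begin{crllr}\label{c:norms}
Let $p\geq2$, $\kappa>1$, and $k_n/n\to0$. There is a selection rule with values in $\mathcal N_\kappa$ under which the $k$-NN classifier is not universally consistent.
\end{crllr}

\begin{proof}
We show that (V) fails at the closed set $\R^p$. Given non-empty open sets $U_a$ and a number $M$, choose $x_a\in U_a$ and pairwise non-parallel unit vectors $e_{a,i}$, $a\in[q]$, $i\in[M]$. For a small $r>0$, the sets $Z_a=\{x_a+re_{a,i}\colon i\in[M]\}$ lie in $U_a$. Take $t\in(1,\kappa]$ such that $t\abs{\langle e,e'\rangle}\leq1$ for any two distinct vectors of our collection. Given $S_a\subseteq Z_a$, let $\norm v$ be the maximum of $\abs v$ and of the numbers $t\abs{\langle v,e_{a,i}\rangle}$ with $x_a+re_{a,i}\notin S_a$. For each $a$, the closed ball of radius $r$ around $x_a$ in this norm meets $Z_a$ exactly in $S_a$. Now use Theorem \ref{th:incons}(b).
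\end{proof}

By Lemma \ref{l:cone} and Theorem \ref{th:split}, the same family is safe if the norm is learned from an independent sample, in agreement with \cite{hatko}.

Our last application concerns families which need not be localizing, such as the distances obtained from a neural network with a fixed architecture and piecewise linear activations.

\begin{crllr}
Let $f\colon\R^r\times\R^p\to\R^h$ be a semialgebraic map, and put $\rho_t(x,y)=\abs{f(t,x)-f(t,y)}$. Let the parameter $t$ be any Borel function of the labelled sample, and let $k_n/\log n\to\infty$. Then the $k$-NN classifier is consistent under every learning problem for which $\mu\{R_n\geq s\}\to0$ in probability for all $s>0$.
\end{crllr}

\begin{proof}
The image of a $\rho_t$-star under $f(t,\cdot)$ is a Euclidean star, so it has at most $3^h$ points by Lemma \ref{l:cone}. The balls form a semialgebraic family of sets, and such a family has finite VC dimension \cite{GJ}. So (N) and (V) hold, and it remains to apply Theorem \ref{th:cons} and \eqref{eq:plug}.
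\end{proof}

Thus, for such a model and such $k_n$, reusing the training sample for the vote does no harm in the limit: the classifier can only fail if the learned neighbours of a query do not approach it.

\end{document}
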